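\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:}\ }{\mbox{\,$\blacksquare$}\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Mres}{M_{\mathrm{res}}}
\newcommand{\Mmix}{M_{\mathrm{mix}}}
\allowdisplaybreaks

\begin{document}

\title{The Freshness Gain of Topology Switching\\ in Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends updates to $n$ gossiping nodes. Their topology is selected, independently of the gossip, by an irreducible continuous time Markov chain (CTMC) with any finite number of states. Such a network can be polynomially fresher than each of its topologies and than their time average. We ask how much fresher it can be than the best static mixture, that is, the best fixed convex combination of the topologies. For memoryless switching, we prove that the largest possible gain in average version age, over all networks and holding times, is $\Theta(\log^2 n)$. More generally, if the CTMC resets at rate $\gamma$ and has largest exit rate $q$, the gain is $O(M\log^2 n)$ with $M=1+q/\gamma$. Directed networks attain this order for all $2\le M\le n^c$, where $c>0$ is a constant. For an arbitrary CTMC with mixing time $\tmix$, the gain is $O((1+q\tmix)\log^4 n)$. The upper bounds do not depend on the number of topologies, and they hold in expectation for a random mixture that is chosen without looking at the links.
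\end{abstract}

\section{Introduction}\label{sec: introduction}
The links of a wireless network change as nodes move, channels fade and radios are reconfigured. This variation may help time-sensitive applications, since a packet can combine links that are never present together. A designer therefore needs to know whether a changing topology offers any freshness that a fixed allocation of the same link rates cannot offer.

Freshness is commonly measured by the age of information \cite{kaul}, or by the version age, which counts how many versions a node lags behind the source. For static gossip networks, the version age is $\Theta(\log n)$ in the fully-connected network \cite{yates} and $\Theta(\sqrt n)$ in the ring \cite{buyukates,mm}. Maranzatto and Michelen \cite{mm} expressed the age in any static network as a first passage time. The survey \cite{survey} covers many other models.

Srivastava, Maranzatto and Ulukus introduced gossip networks whose topology follows a CTMC. They first treated the case where one topology is fully-connected \cite{varying}, and then the case of two arbitrary topologies \cite{dynamic}, which is our starting point. A related model with a moving drone appears in \cite{drone}. The principle put forward in \cite[Theorem~1]{dynamic} is that a fast switching network has the age scaling of its better topology. The lower bound in this principle does not hold for all pairs. As we note in Section~\ref{sec: model}, switching between a ring and a matching can give logarithmic age. With $K$ topologies there is an easy repair, since their uniform mixture is at most $K$ times staler than the switching network. This says little when $K$ grows with $n$, as it does when each state describes all the links or positions in a network.

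The usual benchmark for temporal networks is the time average. Linear diffusion can be slower than on the time average \cite{masuda}, and correlations in the order of contacts can make it slower or faster \cite{scholtes}. We show that for version age, a network with memoryless switching can beat both its time average and its best topology by a power of $n$. We therefore compare with all static mixtures, and call the ratio of the best static average age to the switching average age the \emph{gain}. To our knowledge, no bound on the gain that is independent of $K$ was known, apart from the trivial bound $n$.

We find that the largest possible gain is governed by the memory of the CTMC. For a chain with resets, let $M$ be one plus the ratio of the largest exit rate to the reset rate. Memoryless switching has $M\le2$ for every holding time. In Section~\ref{sec: upper}, we prove that the gain is $O(M\log^2n)$. In Section~\ref{sec: lower}, we construct directed networks with gain $\Omega(M\log^2n)$, for $M$ up to a fixed power of $n$. For an arbitrary irreducible chain, we prove the upper bound with memory measured by the mixing time, and with $\log^4n$ in place of $\log^2n$. We do not determine the best power of the logarithm in that case. Thus, the principle of \cite{dynamic} has a form that is valid for any number of topologies: switching with short memory is never much fresher than the best static mixture.

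The main tool, in Section~\ref{sec: reuse}, shows that a long sequence of independent samples can be replaced by one weighted sample that is used many times. Its basic step hides a sample among decoys and redraws a route from the posterior distribution. We take this step from the proof by Mossel, Niles-Weed, Sun and Zadik \cite{mnsz} of the spread lemma \cite{alwz}; see \cite{rao,tao} for information-theoretic approaches to that lemma. Reusing randomness over dyadic intervals goes back to Nisan \cite{nisan}. What is new here is the use of these ideas for temporal paths, together with an entropy inequality that makes all time scales share one budget of $O(\log n)$ bits.

\section{System Model and the Version Age Metric}\label{sec: model}
We use the model of \cite{dynamic}, but allow the number $K$ of topologies to depend on $n$. The source, labeled $0$, generates versions as a Poisson process with rate $\lambda_e$. It sends its version to each node of $\mathcal N=\{1,\ldots,n\}$ with rate $\lambda/n$. In topology $k$, node $i$ sends its version to node $j$ as a Poisson process with rate $\lambda^{(k)}_{i,j}$, where $\sum_j\lambda^{(k)}_{i,j}=\lambda$. The rates need not be symmetric. Each node keeps the newest version it has received. We choose the time unit so that $\lambda=1$.

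The topology follows a stationary irreducible CTMC with rates $q_{kl}$ and stationary law $\pi$. Given the path of the chain, all the Poisson processes are independent. A \emph{temporal path} is a sequence of transmissions at increasing times, each sent by the receiver of the previous one. Let $A_i$ be the least $t$ such that $[-t,0]$ contains a temporal path from $0$ to $i$, and let $\bar A_i=\E[A_i]$. The source links give $1\le\bar A_i\le n$. The version age of node $i$ at time $0$ is the number of versions generated in $(-A_i,0]$. Its mean is $v_i=\lambda_e\bar A_i$, and the average version age is $v=\frac1n\sum_iv_i$.

\begin{definition}
For a probability vector $\mu$ on the topologies, the \emph{static mixture} $\mu$ is the static network with rates $\sum_k\mu_k\lambda_{i,j}^{(k)}$. We denote its ages by $A^\mu_i$, $\bar A_i^\mu$, $v_i^\mu$ and $v^\mu$. The \emph{gain} of the switching network is $\inf_\mu v^\mu/v$.
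\end{definition}

Let $q=\max_k\sum_{l\ne k}q_{kl}$, and define the \emph{reset rate} $\gamma=\sum_l\min_{k\neq l}q_{kl}$. If $\gamma>0$, put $\nu_l=\gamma^{-1}\min_{k\ne l}q_{kl}$. The chain can then be generated by redrawing the state from $\nu$ at the times of a rate $\gamma$ Poisson process, and using the rates $q_{kl}-\gamma\nu_l$ between these \emph{resets}. The stretches between resets are i.i.d., and we call them \emph{epochs}.

Let $\tmix$ be the least time at which the law of the chain, from every initial state, is within total variation distance $1/4$ of $\pi$. At time $r\tmix$ this distance is at most $2^{-r}$ for integer $r\geq 1$ \cite[Section~4.5]{levin}. We use two measures of memory,
\begin{align}
\Mres=1+q/\gamma,\qquad \Mmix=1+\tmix\min\{q,1\},
\end{align}
with $\Mres=\infty$ if $\gamma=0$. Coupling at the first reset bounds the distance at time $t$ by $e^{-\gamma t}$, so $\Mmix\le2\Mres$.

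Our running example is \emph{memoryless switching}, where the topology is redrawn from $\pi$ after exponential holding times with mean $h$. Here $\gamma=1/h$ and $\Mres\le2$, for all $h$, $\pi$ and $K$.

We use three basic facts.

(F1) In a static network, give each link, including the source links, an independent exponential length whose rate is the link rate. By memorylessness, the set reached in time $t$ from a given set of nodes has the law of the set within distance $t$ of it. In particular, $A_i^\mu$ has the law of the distance $\dist_\mu(0,i)$ in the mixture $\mu$ \cite[Theorem~2]{mm}.

(F2) If $\mu\ge\varepsilon\mu'$ entrywise, then $\dist_\mu(0,i)$ is stochastically at most $\dist_{\mu'}(0,i)/\varepsilon$.

(F3) Suppose that, from every initial state of the chain, an interval of length $t$ contains a temporal path from $0$ to $i$ with probability at least $p$. Then $\PP[A_i>rt]\le(1-p)^r$ for integer $r\geq 0$, so $\bar A_i\le t/p$.

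For example, the union of a ring and a suitable perfect matching has diameter $O(\log n)$ \cite{bc}. If we switch between them at constant rates, each link is crossed in $O(1)$ expected time, and (F3) gives $v=O(\log n)$. The two static ages are $\Theta(\sqrt n)$ and $\Theta(n)$. On the other hand, the gain is never more than $K$, because the uniform mixture run $K$ times faster dominates every topology.

Throughout, $n\geq2$ and $\log$ is the natural logarithm. The constants $C$ and $c$, and those implied by order notation in our bounds on $\bar A_i$ and on ratios of ages, are absolute.

\section{Reusing a Random Sample}\label{sec: reuse}
In this section, a \emph{relation} is a reflexive relation on $\{0,\ldots,n\}$. It will describe which nodes can reach which during some period. Relations $R_1,\ldots,R_T$ \emph{carry} $u$ to $w$ if there are nodes $u=u_0,u_1,\ldots,u_T=w$ with $(u_{s-1},u_s)\in R_s$ for all $s$.

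Fix a law on a finite set of labels, and for each ordered pair of labels, a law on relations. To \emph{sample} a directed graph, we give its vertices i.i.d.\ labels. Then, independently for each arc, we draw a relation from the law specified by the labels of its ends. Let $p_T(u,w)$ be the probability that a sampled directed path with $T$ arcs carries $u$ to $w$.

For integers $s$ and $j\geq0$, let $d_j(s)$ be the distance from $s$ to the nearest multiple of $2^j$, or $1$ if this distance is zero. Define $f_0=0$ and
\begin{align}\label{eq: f}
f_{j+1}(s)=\tfrac14f_j(s)+\big(2^jd_j(s)\big)^{-1/2}.
\end{align}
The last term sums to at most $4$ over any $2^j$ consecutive integers. By induction, $f_j$ is $2^j$-periodic and sums to at most $16$ over any $2^j$ consecutive integers. Also, $f_1=1$.

\begin{definition}
The directed graph $H_J$ has two kinds of vertices, each with a level and a weight.
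\begin{itemize}
\item For $1\le j\le J$ and each residue $r$ modulo $2^j$, there are $15$ \emph{spare} vertices of level $j$ and weight $f_j(r)$.
\item For $1\le\kappa\le J$ and $0\le s\le2^{\kappa+1}$, there is one \emph{primary} vertex $x_{\kappa,s}$, of level $\kappa+1$ and weight $f_{\kappa+1}(s)$.
\end{itemize}
At scale $\kappa$, the vertices \emph{available} at position $s$ are $x_{\kappa,s}$ and the spare vertices of each level $j\le\kappa$ with residue $s\bmod2^j$. There is one arc from $x$ to $y$ if, at some scale, $x$ is available at some position and $y$ at the next. We write $f(x)$ for the weight of $x$. The \emph{price} of a walk is the sum of $1/f(x)$ over its vertices, counted with multiplicity.
\end{definition}

Each vertex has at most $32J$ arcs joining it to vertices of equal or lower level. Hence $H_J$ has $O(J2^J)$ arcs, and
\begin{align}\label{eq: total}
\sum_xf(x)=O(J),\quad \sum_{x\to y}\min\{f(x),f(y)\}=O(J^2).
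\end{align}

Vertices of low level are few, and recur often along a walk. Vertices of high level offer more variety at a higher price. We will show that they are rarely needed. We use the following inequality, whose proof is in the Appendix.

\begin{lemma}\label{lemma: entropy}
Let $Y$, $\omega_t$ and $U_t$ be random variables with finitely many values, where $t$ ranges over a finite interval of integers. Put $\F_t=(Y,(\omega_s)_{s<t})$. Suppose that each $U_t$ takes at most $N$ values, and that $U_{t-1}$ is a function of $(U_t,\F_t)$. Then there are $\alpha_t(r),\delta_t(r)\ge0$ with $\sum_r\alpha_t(r)\le\log N$ and $\sum_r\delta_t(r)\le\log N$ such that, for all $a<b$,
\begin{align}
&\sum_{a<s<b}I(U_a,U_b;\omega_s\mid\F_s)\sqrt{\min\{s-a,b-s\}}\notag\\
&\qquad\le\sum_{r=1}^{b-a}\big(\alpha_a(r)+\delta_b(r)\big)\sqrt r.
\end{align}
\end{lemma}

The next lemma is the main result of this section.

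\begin{lemma}\label{lemma: reuse}
Let $T=2^\kappa$ with $1\le\kappa\le J$, and suppose $p_T(u,w)\ge p>0$. With probability at least $p/2$, the sampled graph $H_J$ contains a walk that carries $u$ to $w$ and has price at most $CT\log n/p$.
\end{lemma}

\begin{Proof}
We work at scale $\kappa$, with positions $0,\ldots,2T$. Fix a shift $\theta\in\{0,\ldots,T-1\}$, to be chosen at the end. Let $\mathcal E$ be the event that the arcs between the primary vertices at positions $\theta,\ldots,\theta+T$ carry $u$ to $w$. Then $\PP[\mathcal E]\ge p$.

On $\mathcal E$, put $V_t=w$ for $t\ge\theta+T$ and $V_t=u$ for $t\le\theta$. In between, work backwards. Let $V_{t-1}$ be the smallest node such that the primary arcs from $\theta$ to $t-1$ carry $u$ to it, and the next primary arc carries it to $V_t$. Off $\mathcal E$, set every $V_t$ equal to a dummy symbol.

A \emph{route} chooses an available vertex at each position. We construct random routes $\Gamma_0,\ldots,\Gamma_\kappa$ with three properties. First, $\Gamma_j$ uses the primary vertex at every multiple of $2^j$. Second, its spare vertices have level at most $j$. Third, on $\mathcal E$ it carries $V_a$ to $V_b$ between consecutive multiples $a,b$ of $2^j$. The route $\Gamma_0$ consists of the primary vertices. Let $\rho_j(s)$ be the probability that $\Gamma_j$ uses the primary vertex at $s$.

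\emph{Step 1: Redrawing the route.} Let $1\leq j\leq\kappa$, and treat each interval $[a,b]$ between consecutive multiples of $2^j$ separately. At a position $a<s<b$, call the primary vertex and the $15$ available spare vertices of level $j$ the \emph{candidates}. Different positions in the interval have different candidates. At each position, put the candidates in a fresh uniformly random order, and let $\omega_s\in\{1,\ldots,16\}$ be the place of the primary vertex.

Consider the candidates, the primary vertices at $a$ and $b$, and the spare vertices of level below $j$ available strictly between $a$ and $b$. Let $\mathcal D$ record their labels and the relations on their arcs between consecutive positions of $[a,b]$. In $\mathcal D$, candidates are named only by position and place. Permuting the candidates at one position is an automorphism of this subgraph, so it preserves the law of the sample. Hence each $\omega_s$ is uniform and independent of $\mathcal D$.

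Describe the part of $\Gamma_{j-1}$ in $[a,b]$ with the same names, and put $\mathcal G=(\mathcal D,V_a,V_b)$. Draw the part of $\Gamma_j$ in $[a,b]$ from the conditional law of this description given $\mathcal G$, using fresh randomness. The old and new descriptions have the same joint law with $\mathcal G$. Whether a described route carries $V_a$ to $V_b$ can be read from $\mathcal G$, so the three properties hold almost surely. Moreover, the probability of using a given spare vertex of level below $j$ at $s$ is unchanged. The probability of using some candidate at $s$ is $\rho_{j-1}(s)$.

Let $D_s$ be the relative entropy of the conditional law of $\omega_s$ given $\mathcal G$ with respect to the uniform law. The variational inequality for relative entropy, applied to the indicator of a place $z$, gives
\begin{align}
\PP[\omega_s=z\mid\mathcal G]\le D_s+\log\Big(1+\frac{e-1}{16}\Big)\le D_s+\frac18.
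\end{align}
Given $\mathcal G$, the new description is independent of $\omega_s$. Therefore
\begin{align}\label{eq: rho}
\rho_j(s)\le I(\omega_s;\mathcal G)+\tfrac18\rho_{j-1}(s).
\end{align}

\emph{Step 2: One reference system for all levels.} Sample a separate graph that has $16$ vertices at each position in $[-3T,3T]$ and all arcs from each position to the next. Let $Y$ be this sample. Independently, choose a uniform vertex $\omega_t^*$ at each position. Define $V_t^*$ from the chosen vertices as we defined $V_t$ from the primary ones, with shift $0$. Put $U_t=(V^*_t,\omega^*_t)$ and $\F_t=(Y,(\omega_s^*)_{s<t})$. By the backward construction, $U_{t-1}$ is a function of $(U_t,\F_t)$. Thus Lemma~\ref{lemma: entropy} applies with $N=16(n+2)$. We claim that
\begin{align}\label{eq: compare}
I(\omega_s;\mathcal G)\le I(U_{a-\theta},U_{b-\theta};\omega^*_{s-\theta}\mid\F_{s-\theta}).
\end{align}
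Let $\mathcal D'$ be the part of $\mathcal D$ that involves only the candidates and the two end vertices. Given $\mathcal D'$, the rest of $\mathcal D$ is independent of $(\omega_s,V_a,V_b)$. So the left side of \eqref{eq: compare} equals $\log16-H(\omega_s\mid\mathcal D',V_a,V_b)$. The tuple $(\omega_s,\mathcal D',V_a,V_b)$ has the same law as its counterpart in the reference system on $[a-\theta,b-\theta]$. There, the counterpart of $(\mathcal D',V_a,V_b)$ is a function of $(Y,U_{a-\theta},U_{b-\theta})$. Further conditioning can only reduce entropy, and $H(\omega^*_{s-\theta}\mid\F_{s-\theta})=\log16$. This proves \eqref{eq: compare}.

\emph{Step 3: The price.} Put $P_j=\sum_s\rho_j(s)/f_{j+1}(s)$. By Step~1, the final route $\Gamma_\kappa$ uses a spare vertex of level $j$ at $s$ with probability at most $\rho_{j-1}(s)$. So these vertices contribute at most $P_{j-1}$ to its expected price. Its primary vertices contribute $P_\kappa$. The expected price is thus at most $S=\sum_{j=0}^\kappa P_j$.

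We have $P_0=2T+1$. For $j\ge1$, at most $3T/2^j$ positions are multiples of $2^j$, and each contributes at most $2^{j/2}$ to $P_j$. At the other positions we use \eqref{eq: rho}, together with the bounds $1/f_{j+1}\le4/f_j$ and $1/f_{j+1}\le(2^jd_j)^{1/2}$ from \eqref{eq: f}. This gives
\begin{align}\label{eq: P}
P_j\le\tfrac12P_{j-1}+3T2^{-j/2}+B_j,
\end{align}
where, by \eqref{eq: compare} and Lemma~\ref{lemma: entropy}, we may take
\begin{align}
B_j=2^{j/2}\sum_{[a,b]}\sum_{r\le2^j}\big(\alpha_{a-\theta}(r)+\delta_{b-\theta}(r)\big)\sqrt r.
\end{align}
The outer sum is over the intervals of length $2^j$ from Step~1.

The numbers $\alpha_t(r)$ and $\delta_t(r)$ do not depend on $j$ or $\theta$. A given integer $t\in[-T,2T]$ occurs as $a-\theta$ for at most a fraction $2^{-j}$ of the shifts, and likewise as $b-\theta$. Hence the average of $\sum_jB_j$ over $\theta$ is at most
\begin{align}
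\sum_{t=-T}^{2T}\sum_r\big(\alpha_t(r)+\delta_t(r)\big)\sum_{j:\,2^j\ge r}\sqrt{r/2^j}.
\end{align}
The innermost sum is less than $4$, so this is $O(T\log n)$. Choose $\theta$ for which $\sum_jB_j$ is at most its average. Summing \eqref{eq: P} gives $S=O(T\log n)$. By Markov's inequality, the price of $\Gamma_\kappa$ exceeds $2S/p$ with probability at most $p/2$. On $\mathcal E$, this route carries $u$ to $w$.
\end{Proof}

\section{Static Mixtures That Match Switching}\label{sec: upper}
A \emph{schedule} is a finite list of \emph{pieces}, each consisting of a topology and a duration. A \emph{record} is a schedule in which each piece has its own independent exponential link lengths, as in (F1). The relation of a piece of duration $\ell$ contains $(u,w)$ if the distance from $u$ to $w$ in that piece is at most $\ell$. The relation of a record is the composition of the relations of its pieces. A record carries $u$ to $w$ \emph{in $m$ steps} if it can do so with at most $m$ pieces changing the node.

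We can apply (F1) piece by piece. Given its schedule, a record carries $0$ to $i$ with the same probability that gossip under that schedule contains a temporal path from $0$ to $i$. A \emph{stationary record} is one whose schedule is a path of the stationary chain.

Four more lemmas are needed, and their proofs are in the Appendix. Lemma~\ref{lemma: freeze} turns weighted records into a static mixture. Lemma~\ref{lemma: steps} bounds the number of steps. Lemma~\ref{lemma: boost} passes from a constant success probability to expected age. Lemma~\ref{lemma: fast} handles extremely fast resets.

\begin{lemma}\label{lemma: freeze}
Consider finitely many records $R$, with durations $t_R$ and weights $g_R>0$ that depend only on the schedules. Let $Z=\sum_Rg_Rt_R$. Form a mixture $\mu$ by giving mass $g_R\ell/Z$ to the topology of each piece of duration $\ell$ in each $R$. The link lengths of $\mu$ can be coupled with the records so that $\dist_\mu(u,w)\le mZ/g_R$ whenever $R$ carries $u$ to $w$ in $m$ steps.
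\end{lemma}

\begin{lemma}\label{lemma: steps}
There is a constant $C$ such that the following holds with $m(t)=C(t\min\{q,1\}+\log n)$. With probability at least $1-n^{-3}$, every pair in the relation of a stationary record of duration $t$ is carried in $m(t)$ steps.
\end{lemma}

\begin{lemma}\label{lemma: boost}
Let $\mu$ be a random mixture with $\PP[\dist_\mu(0,i)\le b_i]\ge p$ for every $i$, where $b_i\ge1$ and $p>0$ is a constant. Then a fixed weighted average $\mu^*$ of independent copies of $\mu$ satisfies $\E[\bar A_i^{\mu^*}]=O(b_i)$ for every $i$. With probability at least $1-1/n$, it also satisfies $\bar A_i^{\mu^*}=O(b_i\log n)$ for all $i$.
\end{lemma}

\begin{lemma}\label{lemma: fast}
If $\gamma>0$, then for all $i$ and $t$,
\begin{align}
\big|\PP[A_i\le t]-\PP[A_i^\pi\le t]\big|\le t(n+1)^2/\gamma.
\end{align}
\end{lemma}

We can now state our main theorem.

\begin{theorem}\label{thm: upper}
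Fix $n$ and an irreducible CTMC on finitely many states, and let
\begin{align}
\Lambda=\min\{\Mres\log^2n,\ \Mmix\log^4n\}.
\end{align}
There is a random mixture $\mu$, whose law depends only on $n$ and the CTMC, such that for every assignment of topologies to the states:
\begin{enumerate}
\item $\E[v_i^\mu]\le C\Lambda v_i$ for every node $i$. In particular, the gain is at most $C\Lambda$.
\item With probability at least $1-1/n$, we have $v_i^\mu\le C\Lambda v_i\log n$ for all nodes simultaneously.
\end{enumerate}
\end{theorem}

Item 1) can be averaged over any fixed set of nodes, such as the typical set of \cite{dynamic}. So the bound also holds when a few stale nodes are left out of the average.

In our running example, fix the topologies and let $v^*=\inf_\mu v^\mu$. The theorem gives $v\ge cv^*/\log^2n$ for every $\pi$ and $h$. Conversely, Lemma~\ref{lemma: fast} and the bound $\PP[A_i>t]\le e^{-t/n}$ show that $v\to v^\pi$ as $h\to0$. Thus, optimizing over memoryless switching rules and optimizing over static mixtures give the same age up to a factor $O(\log^2n)$.

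\begin{Proof}
Since $v_i^\mu\le nv_i$ always holds, we may assume that $n$ is large. We prove the two bounds in $\Lambda$ separately. By Lemma~\ref{lemma: boost}, it suffices to find a random mixture under which each node $i$ has $\dist_\mu(0,i)=O(\Lambda\bar A_i)$ with probability bounded below. We use one mixture for nodes of small age and another for the remaining nodes. By (F2), their average serves all nodes. Put $L=\lceil\log_2n\rceil$ and $\tau=3L\max\{\tmix,1\}$. Note that $\PP[A_i\le2\bar A_i]\ge1/2$ and $m(\tau)=O(\Mmix\log n)$.

\emph{Nodes of small age.} For $1\le j\le L+1$, take a stationary record of duration $2^j$ and weight $2^{-j}$, so that $Z=L+1$. Let $t$ be the least power of two that is at least $2\bar A_i$. With probability at least $1/2-n^{-3}$, the record of duration $t$ carries $0$ to $i$ in $m(t)$ steps. Lemma~\ref{lemma: freeze} then gives $\dist_\mu(0,i)\le(L+1)t\,m(t)$. This is $O(\Mres\bar A_i\log^2n)$ if $\bar A_i\le1/\gamma$, and $O(\Mmix\bar A_i\log^2n)$ if $\bar A_i\le\tau$.

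\emph{The bound with resets.} If $\gamma\ge n^4$, Lemma~\ref{lemma: fast} gives $\PP[A_i^\pi\le2\bar A_i]\ge1/4$, so we may take $\mu=\pi$. Suppose $0<\gamma<n^4$, and let $J=\lceil\log_2(16n^5)\rceil$. Attach to each vertex $x$ of $H_J$ the record of an independent epoch. Let the label of $x$ be the relation of this record, and give the same relation to every arc leaving $x$.

If the record of $x$ has $m_x$ pieces, give it weight $m_xf(x)$, and let $\mu$ be the mixture of Lemma~\ref{lemma: freeze}. An epoch of duration $t$ has at most $1+qt$ pieces on average. So \eqref{eq: total} gives
\begin{align}
\E[Z]=O\big(J(1/\gamma+2q/\gamma^2)\big)=O(\Mres\log n/\gamma).
\end{align}
If a walk in $H_J$ carries $0$ to $i$, then Lemma~\ref{lemma: freeze} and the triangle inequality bound $\dist_\mu(0,i)$ by $Z$ times its price.

Let $\bar A_i>1/\gamma$, and let $T$ be the least power of two that is at least $16\gamma\bar A_i$. Then $T\le2^J$. On average, $1+2\gamma\bar A_i\le T/4$ epochs meet $[0,2\bar A_i]$. Hence the $T$ epochs that start with the one containing time $0$ carry $0$ to $i$ with probability at least $1/4$. The first of these epochs is size-biased. Relative to $T$ ordinary epochs, their law has density $\gamma t_1$, where $t_1$ is the first duration. This density has second moment $2$, so the Cauchy--Schwarz inequality gives $p_T(0,i)\ge1/32$.

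We apply Lemma~\ref{lemma: reuse}, and use $\PP[Z>128\E[Z]]\le1/128$. With probability at least $1/128$,
\begin{align}
\dist_\mu(0,i)=O(\E[Z]\,T\log n)=O(\Mres\bar A_i\log^2n).
\end{align}

\emph{The bound with the mixing time.} Let $J=L+1$, and label the vertices of $H_J$ by i.i.d.\ states with law $\pi$. Attach to each arc $x\to y$ a record of duration $\tau$, whose schedule is the chain conditioned to go from the label of $x$ to the label of $y$. These records are independent given the labels. The arc receives the relation of its record, and the record receives weight $\min\{f(x),f(y)\}$. Let $\mu$ be the mixture of Lemma~\ref{lemma: freeze}. By \eqref{eq: total}, $Z=O(\tau\log^2n)$.

At time $\tau$, the chain is within total variation distance $n^{-3}$ of $\pi$. So each record is within distance $n^{-3}$ of a stationary record. There are $O(n\log n)$ arcs, and hence all the records satisfy the conclusion of Lemma~\ref{lemma: steps} with probability $1-o(1)$. In that case, if a walk carries $0$ to $i$, then $\dist_\mu(0,i)$ is at most $2m(\tau)Z$ times its price.

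Let $\bar A_i>\tau$, and let $T\le2^J$ be the least power of two with $T\tau\ge2\bar A_i$. The schedule along a sampled path with $T$ arcs is within total variation distance $Tn^{-3}$ of a stationary schedule. Thus $p_T(0,i)\ge1/3$. By Lemma~\ref{lemma: reuse}, with probability at least $1/6-o(1)$,
\begin{align}
\dist_\mu(0,i)&=O(m(\tau)ZT\log n)\notag\\
&=O(\Mmix\bar A_i\log^4n).
\end{align}

All of these mixtures are functions of the schedules alone, so their laws do not depend on the link rates.
\end{Proof}

\section{Networks That Gain From Switching}\label{sec: lower}
We now show that the bound $\Mres\log^2n$ has the right order. The construction asks for rare topologies on $J$ time scales at once. Random switching meets these requests in parallel. A static mixture must divide its mass among the scales, and must also pay for each scale in turn. The following lemma, proved in the Appendix, makes this precise.

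\begin{lemma}\label{lemma: words}
Let $J\ge1$, $T=6\cdot16^J$ and $\mathcal A=\{1,\ldots,4^J\}$. There is a set $\mathcal W\subset\mathcal A^T$, recognized by a layered deterministic automaton with $2^{O(J)}$ states, such that:
\begin{enumerate}
\item A uniformly random word lies in $\mathcal W$ with probability at least $0.8$, and no constant word lies in $\mathcal W$.
\item For every probability vector $x$ on $\mathcal A$ and every $(a_1,\ldots,a_T)\in\mathcal W$, we have $\sum_t1/x(a_t)\ge TJ^2/250$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm: lower}
There is a constant $c>0$ such that, for all large $n$ and all $2\le M\le n^c$, some directed switching network on $n$ nodes has $\Mres\le M$ and satisfies
\begin{align}
v^\mu\ge cM(\log n)^2\,v\quad\text{for every mixture }\mu.
\end{align}
Moreover, its time average $\pi$ and each of its topologies have average version age at least $n^cv$. For $M=2$, the switching is memoryless.
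\end{theorem}

In our running example, Theorems~\ref{thm: upper} and~\ref{thm: lower} show that the largest possible gain is $\Theta(\log^2n)$. Since $\Mmix\le2\Mres$, the linear dependence on $\Mmix$ in Theorem~\ref{thm: upper} is also necessary in this range.

\begin{Proof}
Let $m=\lfloor M\rfloor-1\ge M/3$. We use Lemma~\ref{lemma: words}, with $J$ chosen below.

\emph{The chain.} The states are pairs $(a,k)$ of a letter $a\in\mathcal A$ and a phase $k\in\{1,\ldots,m\}$. A clock ticks with rate $1/h$. At each tick, with probability $1/m$ the chain resets to $(a',1)$, where $a'$ is a fresh uniform letter. Otherwise, the phase advances cyclically. Then $q\le1/h$ and $\gamma\ge1/(mh)$, so $\Mres\le M$. For $m=1$, this is memoryless switching. In this proof, epochs are the stretches between these resets.

\emph{The core.} Make each automaton state a node. Call the initial state $u_{\rm in}$, and merge the accepting states into one node $u_{\rm out}$. Put $m'=\lceil m/2\rceil$. Replace each transition from $u$ to $w$ on a letter $a$ by a \emph{relay} with nodes $(r,k)$, for $0\le r\le m'$ and $0\le k\le m$. We identify $(0,0)$ with $u$, and every $(m',k)$ with $w$. For $r<m'$ and $k<k'$, add a \emph{lane} from $(r,k)$ to $(r+1,k')$, marked $(a,k')$.

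Let $\Delta$ be the total number of lanes. Each lane is a directed path of $\ell=16\Delta$ links with its own interior nodes. Its links have rate $1/\Delta$ in the topology that marks it, and rate $0$ in the others. Put $h=10\ell\Delta$.

The number $N$ of core nodes and the quantity $hm^2T4^J$ are both at most $(2^Jm)^{C_0}$, for an absolute constant $C_0$. Take $J=\lfloor\log_2n/(10C_0)\rfloor$ and $c\le1/(10C_0)$. Then both are at most $n^{1/5}$.

\emph{The other nodes.} A set of $\lfloor n/3\rfloor$ nodes forms a fully-connected network, in which each node gossips with total rate $1/2$. One of these nodes has a link of rate $1/4$ to $u_{\rm in}$, and a \emph{slow} link of rate $n^{-1/2}$ to every other core node. Two further nodes are sinks, which send only to each other. The remaining nodes, at least $n/2$ in number, form a binary tree of depth $O(\log n)$. Each tree node sends to each child with rate $1/2$, and $u_{\rm out}$ sends to the root with rate $1$. These links are present in every topology. All unused rate is directed to a sink, so each node has total rate $1$.

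\emph{The age under switching.} Suppose the first node of a lane holds a packet at a tick that activates the lane. The mean crossing time is $\ell\Delta$, so the packet crosses before the next tick with probability at least $1-\ell\Delta/h=0.9$. An epoch includes the phases $1,\ldots,m$ with probability $(1-1/m)^{m-1}\ge1/e$. In each of these phases, let the packet try the active lane from its current relay node, until it reaches the end of the relay. By Markov's inequality, $m$ such trials contain at least $m'$ successes with probability at least $0.8$. So in each epoch, the packet crosses the relay of the current letter with probability greater than $1/4$. This probability does not depend on the letter or on the past.

Follow a packet from $u_{\rm in}$, moving to the next automaton state after each successful epoch. The letters of the first $T$ successful epochs form a uniform word. By Wald's identity, these epochs are completed in expected time at most $(4T+1)mh$, including the wait for the first reset. Hence, from any state of the chain, the packet reaches $u_{\rm out}$ within time $W=20Tmh$ with probability at least $0.8-0.25>1/2$.

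The fully-connected nodes have $\bar A_i=O(\log n)$ \cite{yates}. For a tree node, use three consecutive intervals of lengths $O(\log n)$, $W$ and $O(\log n)$ to reach $u_{\rm in}$, $u_{\rm out}$ and the node. Then (F3) gives $\bar A_i=O(W)$. Core nodes have $\bar A_i=O(\sqrt n)$ because of the slow links, and the sinks have $\bar A_i\le n$. Since $N\le n^{1/5}$, we obtain $v=O(\lambda_eW)$.

\emph{The age under a mixture.} Fix $\mu$ and put $x(a)=\sum_k\mu(a,k)$. A lane marked $(a,k)$ has length $\Delta/\mu(a,k)$ times a sum of $\ell$ standard exponentials. By Chebyshev's inequality, this sum is below $\ell/2$ with probability at most $4/\ell$. So with probability at least $3/4$, every lane has length at least $h/(20\mu(a,k))$.

A path through a relay for the letter $a$ uses $m'$ lanes with distinct phases. By the Cauchy--Schwarz inequality, its length is then at least $hm^2/(80x(a))$. Therefore, every path from $u_{\rm in}$ to $u_{\rm out}$ has length at least
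\begin{align}
D=\frac{hm^2}{80}\min\Big\{T4^J,\ \min_{(a_t)\in\mathcal W}\sum_t\frac1{x(a_t)}\Big\}.
\end{align}
A path from the source to a tree node either crosses the core from $u_{\rm in}$ to $u_{\rm out}$, or uses a slow link, or uses a source link into the core or into the tree path ending at that node. The links of the last two kinds have total rate $O(Nn^{-1/2})$. Since $D\le n^{1/5}$, one of them is shorter than $D$ with probability $O(n^{-1/10})$. Thus each tree node has $\bar A_i^\mu\ge D/2$, and $v^\mu\ge\lambda_eD/4$.

By Lemma~\ref{lemma: words}, $D/W=\Omega(mJ^2)=\Omega(M\log^2n)$. If $\mu=\pi$, then $x$ is uniform. If $\mu$ is a single topology, then every word of $\mathcal W$ has a letter with $x(a_t)=0$. In both cases $D=hm^2T4^J/80$, so $D/W=\Omega(4^J)$. Decreasing $c$ if necessary completes the proof.
\end{Proof}

\appendix

\begin{Proof}[Proof of Lemma~\ref{lemma: entropy}]
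Terms with an index outside the interval are taken to be zero. Put $\alpha_a(r)=I(U_a;\omega_{a+r}\mid\F_{a+r})$. By the chain rule, $\sum_r\alpha_a(r)\le H(U_a)\le\log N$.

Put $E_b(r)=H(U_b\mid U_{b-r},\F_{b-r})$ and $\delta_b(r)=E_b(r)-E_b(r-1)$. The pair $(U_{t-1},\F_{t-1})$ is a function of $(U_t,\F_t)$. Hence $\delta_b(r)\ge0$, and $\sum_r\delta_b(r)\le\log N$.

Fix $a<b$, and let $\beta(s)=I(U_b;\omega_s\mid U_a,\F_s)$. Then
\begin{align}
I(U_a,U_b;\omega_s\mid\F_s)=\alpha_a(s-a)+\beta(s).
\end{align}
For $1\le y<b-a$, the variable $U_a$ is a function of $(U_{b-y+1},\F_{b-y+1})$. The chain rule therefore gives
\begin{align}
\sum_{a<s\le b-y}\beta(s)&=H(U_b\mid U_a,\F_{a+1})\notag\\
&\qquad-H(U_b\mid U_a,\F_{b-y+1})\notag\\
&\le E_b(b-a)-E_b(y-1)=\sum_{r=y}^{b-a}\delta_b(r).
\end{align}
Multiply by $\sqrt y-\sqrt{y-1}$ and sum over $y$. This gives $\sum_s\beta(s)\sqrt{b-s}\le\sum_{r\le b-a}\delta_b(r)\sqrt r$. Adding $\sum_s\alpha_a(s-a)\sqrt{s-a}$ proves the lemma.
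\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lemma: freeze}]
Condition on the schedules. Let $\varepsilon_r$ be the mass of piece $r$, and let $\xi_r(e)$ be the length of link $e$ in that piece. The variables $\min_r\xi_r(e)/\varepsilon_r$ are independent over $e$, and are exponential with exactly the link rates of $\mu$. Use them as the link lengths of $\mu$. If piece $r$ of $R$ has duration $\ell$ and carries $u$ to $w$, then $\dist_\mu(u,w)\le\ell/\varepsilon_r=Z/g_R$. The triangle inequality completes the proof.
\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lemma: steps}]
Let $m=\lceil2et\min\{q,1\}+5\log_2n\rceil$. If $q\le1$, the schedule has more than $m$ pieces with probability at most $(qt)^m/m!\le2^{-m}$.

Suppose $q>1$, and condition on the schedule, with durations $\ell_r$. Suppose some pair is carried, but not in $m$ steps. Erase the loops of a walk that carries it, and keep the first $m$ links. We obtain a self-avoiding path whose links are assigned to the pieces in order, such that the $m_r$ links assigned to piece $r$ have total length at most $\ell_r$. For a given path and assignment, this has probability at most $\prod_r\ell_r^{m_r}/m_r!$ times the product of the link rates. Every sender, including the source, has total rate $1$. Summing over paths and assignments gives at most $(n+1)t^m/m!\le(n+1)2^{-m}\le n^{-3}$.
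\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lemma: boost}]
Call $\mu$ good for $i$ if $\PP[\dist_\mu(0,i)\le b_i\mid\mu]\ge p/2$. This has probability at least $p/2$, and it implies $\bar A_i^\mu\le2b_i/p$ by (F1) and (F3). Take $G=\lceil(4/p)\log n\rceil$ independent copies of $\mu$. Give copy $g$ a weight proportional to $g^{-2}+G^{-1}$. These numbers sum to less than $3$. If $g$ is the first copy that is good for $i$, then (F2) gives
\begin{align}
\bar A_i^{\mu^*}\le6\min\{g^2,G\}\,b_i/p.
\end{align}
The index $g$ has a geometric tail, so its second moment is $O(1)$. With probability at most $n^{-2}$, no copy is good for $i$, and then we use $\bar A_i^{\mu^*}\le n$. Taking expectations gives the first claim. A union bound over the nodes gives the second.
\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lemma: fast}]
The transmissions of all senders form a Poisson process with rate $n+1$, independent of the chain. The topology matters only at these times, when it determines the law of the receiver. If the topologies at these times were i.i.d.\ with law $\pi$, we would have the static mixture $\pi$. The first topology has law $\pi$. After a gap of length $g$, the conditional law of the next one is within total variation distance $e^{-\gamma g}$ of $\pi$. Over an interval of length $t$, the expected sum of these errors is at most $t(n+1)\cdot(n+1)/(n+1+\gamma)$.
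\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lemma: words}]
For each scale $1\le j\le J$, cut $\{1,\ldots,T\}$ into consecutive blocks of length $6\cdot4^j$. The \emph{target} of the $b$th block is the set of letters congruent to $b$ modulo $4^j$. The number of blocks is a multiple of $4^j$, so every residue class is a target equally often.

The \emph{type} of a position $t$ in a word is the largest $j$ such that $a_t$ lies in the target of the scale $j$ block containing $t$, or $0$ if there is none. A block of scale $j$ is \emph{served} if it contains a position of type $j$. Let $\mathcal W$ consist of the words whose served blocks have total length at least $0.9JT$. An automaton needs to store the position, the total length served so far, and one bit per scale that says whether the current block is served. This takes $2^{O(J)}$ states.

In a uniform word, each position has type $j$ with probability at least $4^{-j}-\sum_{j'>j}4^{-j'}\ge\frac23 4^{-j}$. So each block is unserved with probability at most $e^{-4}<0.02$. By Markov's inequality, the word lies in $\mathcal W$ with probability at least $0.8$.

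Now fix $x$, and let $y_j$ be its $(4^j/2)$th largest entry. Summing the entries with ranks in $(4^{j-1}/2,4^j/2]$ for each $j$ gives $\sum_j4^jy_j\le8/3$. Fewer than $4^j/2$ letters have $x(a)>y_j$. Hence at least half of the blocks of scale $j$ have a target whose letters all satisfy $x(a)\le y_j$. Call these blocks expensive.

For a word in $\mathcal W$, there are at least $J/2$ scales at which at most a fraction $0.2$ of the blocks is unserved. At such a scale $j$, at least $0.3T/(6\cdot4^j)$ blocks are both served and expensive. Each contains a position of type $j$ with $x(a_t)\le y_j$, and all these positions are distinct. Summing over these scales and using the Cauchy--Schwarz inequality,
\begin{align}
\sum_t\frac1{x(a_t)}\ge\frac T{20}\sum_j\frac1{4^jy_j}\ge\frac T{20}\cdot\frac{(J/2)^2}{8/3}\ge\frac{TJ^2}{250}.
\end{align}
Finally, if $x$ is a point mass, then every $y_j$ is zero, and the same argument finds a letter with $x(a_t)=0$. So no constant word lies in $\mathcal W$.
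\end{Proof}

\end{document}
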